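\documentclass[lettersize,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks[1]
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Nsig}{N_{\mathrm{sig}}}

\begin{document}

\title{Short Proofs of the Rate and Recovery Guarantees for Dual-Frequency Sub-Nyquist Sampling}
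\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xiao and Wang recently gave two theorems on blind sub-Nyquist sampling. The first gives conditions under which their dual-frequency aliasing wideband converter (DAWC) needs a rate of at most twice the occupied bandwidth. The second is a stable recovery guarantee for their multiple side-information-aided subspace pursuit (MSSP). We prove the rate theorem, exactly as stated, by one count of the gaps between sampling windows. For MSSP, we replace the usual chain of stagewise estimates by one inequality that controls both least-squares fits of an iteration. This yields the recovery theorem with all of its constants, under a weaker hypothesis, and with a maximum in place of the sum of its two error terms. One qualification is necessary. The pruning score printed in MSSP differs by an offset from the score used in the original proof. Our guarantee is for the latter. For the former, we show that the stated bound is false, and we prove a substitute whose noise constant has the optimal order in the sparsity.
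\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{ideband} receivers often monitor a large frequency range in which only a few subbands are active. Multi-coset sampling~\cite{VB} and the modulated wideband converter~\cite{ME10} use this sparsity to operate below the Nyquist rate. When the positions of the subbands are unknown, the benchmark for such schemes is twice the occupied bandwidth~\cite{ME09}.

Xiao and Wang~\cite{XW} reach this benchmark in two stages. Their dual-frequency aliasing wideband converter (DAWC) locates the subbands through narrow frequency windows and then resamples what it has located. The rate guarantee~\cite[Thm.~1]{XW} rests on the number of windows that a subband can meet. Its proof distinguishes the positions of the subband and cuts it into three parts. To identify the active windows, they introduce multiple side-information-aided subspace pursuit (MSSP). Its guarantee~\cite[Thm.~2]{XW} assumes the restricted isometry property (RIP)~\cite{CT}, and is derived from five lemmas and an imported least-squares estimate.

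The analysis of such algorithms is well developed. Subspace pursuit is due to Dai and Milenkovic~\cite{DM}. Foucart~\cite{F11,F11b} analyzed hard thresholding pursuit, also for jointly sparse signals, by bounding the error of a gradient step and exchanging missed indices for wrongly chosen ones. The work closest to ours is that of Song, Xia and Liu~\cite{SXL}, who applied these tools to subspace pursuit and separated the unselected indices from the pruned ones. We use all three ideas. Pruning by the increase of the residual is backward elimination~\cite{CB}, which was analyzed inside a pursuit algorithm in~\cite{ZZX}. In~\cite{SXL,ZZX,XW}, each stage of an iteration receives its own estimate, and these estimates are substituted into one another.

In this paper, we shorten both arguments, using no lemma of~\cite{XW}. For DAWC, we count gaps between windows, so that the position of the subband plays no role. For MSSP, we bound the larger of the two least-squares errors of an iteration in terms of itself, the previous error and the noise. After rescaling, it cannot exceed both of the other two quantities, and this is the entire recursion. No separate least-squares error lemma is needed, and no noise constant is carried from stage to stage.

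The recovery theorem cannot be proved for the pruning step read literally, because it is then false (Proposition~\ref{prop:unc}). We prove it for the pruning rule with which its original proof works.

Section~II fixes the notation and the model. Section~III treats the sampling rate, Section~IV treats MSSP, and Section~V concludes.

\section{Background and Problem Formulation}

\subsection{Notations}
Throughout, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_{2\to2}$ is the spectral norm. The $j$-th row of $\bX$ is $\bX_{j,:}$, and $\supp(\bX)$ indexes the nonzero rows. For an index set $J$, the matrix $\bX^J$ is obtained from $\bX$ by setting the rows outside $J$ to zero, and $\one_J$ is the indicator vector of $J$. The columns of $\bA$ indexed by $J$ form $\bA_J$, and $\bP_J^\perp$ is the orthogonal projection onto the orthogonal complement of their span. The \emph{fit} of $\bY$ on $J$ is the minimizer of $\|\bY-\bA\bZ\|$ subject to $\supp(\bZ)\subseteq J$.

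\subsection{The Sampling Model}
The spectrum $X(f)$ vanishes outside $\Nsig$ disjoint subbands $[f_j^{\min},f_j^{\min}+B_j)$, of total width $\mathcal B=\sum_jB_j$. DAWC has an integer parameter $n\ge2$ and three frequencies $0<f_s<f_c<f_p$. It observes the $nL$ windows
\begin{equation}\label{eq:windows}
[t,t+f_s],\qquad t=mf_p+lf_c,
\end{equation}
where $l\in\{0,\dots,n-1\}$ and $m$ runs over $L$ consecutive integers. Each row of the signal matrix $\bX$ consists of samples of $X(f)$ from one window. The measurements are
\begin{equation}\label{eq:model}
\bY=\bA\bX+\bE,
\end{equation}
where $\bA\in\mathbb C^{p\times nL}$ and $\bE$ is arbitrary noise.

\section{The Sampling Rate of DAWC}

In the accounting of~\cite[Sec.~III-D]{XW}, locating the subbands costs a rate of $2|\supp(\bX)|f_s$, and resampling them costs at most $\mathcal B+2\Nsig f_c$. The following theorem says that the total is at most $2\mathcal B$.

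\begin{theorem}[{\cite[Thm.~1]{XW}}]\label{thm:rate}
Let $f_s<f_c<f_p$ and $f_c=\frac{f_p-f_s}{n-1}$, and put
\[
c(B)\triangleq n\left\lfloor\frac{B}{f_p}\right\rfloor+\left\lceil\frac{\operatorname{mod}(B,f_p)}{f_c}\right\rceil+1 .
\]
If $2f_s\sum_jc(B_j)+2\Nsig f_c\le\mathcal B$, then
\begin{equation}\label{eq:rate}
2|\supp(\bX)|f_s+2\Nsig f_c\le\mathcal B .
\end{equation}
\end{theorem}
\emph{Proof}: See Appendix~\ref{app:rate}.

\section{The MSSP Algorithm}

Split the columns of~\eqref{eq:model} into $r$ blocks $\bY_i=\bA\bX_i+\bE_i$. As in~\cite{XW}, we assume throughout this section that $\bA$ has unit columns and that $|\supp(\bX_i)|\le s$ for every $i$. No relation between the $r$ supports is assumed.

\subsection{Definitions and Lemmas}

\begin{definition}
The restricted isometry constant $\delta_t$ is the maximum of $\|\bI-\bA_V^H\bA_V\|_{2\to2}$ over $|V|\le t$. We write
\[
\delta\triangleq\delta_{3s},\qquad\sigma\triangleq\sqrt{1+\delta},
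\]
and assume $\delta<1$. Thus $(1-\delta)\|\bW\|^2\le\|\bA\bW\|^2\le\sigma^2\|\bW\|^2$ whenever $|\supp(\bW)|\le3s$.
\end{definition}

Two elementary lemmas are needed; they are proved in Appendices~\ref{app:exchange} and~\ref{app:increment}. The first is the standard exchange inequality (see~\cite{F11,SXL} and~\cite[Lemma~2.1]{ZL}), with a slack factor $\lambda$ as in weak greedy algorithms~\cite{Tem}. It will serve for both selection and pruning.

\begin{lemma}\label{lem:exchange}
Let $|\supp(\bW)|\le|K|$. If $\|\bG_{l,:}\|\le\lambda\|\bG_{j,:}\|$ for all $l\notin K$ and $j\in K$, then
\[
\|\bW^{K^c}\|^2\le(1+\lambda^2)\|\bG-\bW\|^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:increment}
Let $|U|\le3s$ and let $\bZ$ be the fit of $\bY$ on $U$. For $j\in U$, the increment
\begin{equation}\label{eq:d}
d_j\triangleq\|\bP^\perp_{U\setminus\{j\}}\bY\|^2-\|\bP^\perp_U\bY\|^2
\end{equation}
satisfies $(1-\delta)\|\bZ_{j,:}\|^2\le d_j\le\|\bZ_{j,:}\|^2$.
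\end{lemma}

\subsection{The Iteration and an Observation on Pruning}

MSSP has a parameter $\omega\in[0,1]$. It starts from empty supports and $\bX^{(0)}=\mathbf 0$. At iteration $k$, let $T$ be the previous support of block $i$, and let $\Lambda$ be the union of the previous supports of the other blocks. Put $(w_j,v_j)=(1,1+\omega)$ for $j\in\Lambda$, and $(w_j,v_j)=(\omega,1)$ otherwise. Block $i$ is updated as follows.
\begin{enumerate}
\item \emph{Select} the set $\Delta$ of the $s$ indices with the largest $w_j\|\bG_{j,:}\|$, where $\bG=\bA^H(\bY_i-\bA\bX_i^{(k-1)})$.
\item \emph{Merge} it with $T$ to form $U=T\cup\Delta$.
\item \emph{Prune} $U$ to the set $K$ of its $s$ highest-scoring indices. This is the new support.
\item \emph{Estimate} $\bX_i^{(k)}$ as the fit of $\bY_i$ on $K$.
\end{enumerate}
Ties are broken arbitrarily. Since the columns of $\bA$ are unit vectors, the selection agrees with Step~4 of~\cite[Alg.~1]{XW}. Our statements concern the iterates $\bX^{(k)}=[\bX_1^{(k)},\dots,\bX_r^{(k)}]$ and involve no stopping rule.

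Two pruning scores occur in~\cite{XW}. With $d_j$ computed from $\bY_i$, we call them
\begin{align}
&\text{centered:}&&v_j\,d_j,\label{eq:cen}\\
&\text{uncentered:}&&v_j\big(d_j+\|\bP_U^\perp\bY_i\|^2\big).\label{eq:unc}
\end{align}
The terms printed in Step~6 of~\cite[Alg.~1]{XW} are~\eqref{eq:unc}. The proof in~\cite[App.~F]{XW} drops $\|\bP_U^\perp\bY_i\|^2$ as a common term and continues with~\eqref{eq:cen}. The two rankings agree when $v_j$ is constant on $U$ or the dropped term is zero. In general they do not, and the difference matters.

\begin{proposition}\label{prop:unc}
Let $0<\omega\le1$ and use the uncentered score.
\begin{enumerate}
\item[(a)] For every $s>4/\omega$, there is an instance with $\delta=0$, $|\supp(\bX)|=s$, $\|\bX\|=\sqrt s$ and $\|\bE\|^2=6/\omega$, in which $\|\bX-\bX^{(k)}\|\ge\sqrt s$ for all $k\ge2$.
\item[(b)] If $\delta\le\omega/(30\sqrt s)$, then for all $k\ge0$,
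\[
\|\bX-\bX^{(k)}\|\le\max\Big\{2^{-k}\|\bX\|,\ \frac{20\sqrt s}{\omega}\|\bE\|\Big\}.
\]
\end{enumerate}
\end{proposition}
\emph{Proof}: See Appendix~\ref{app:unc}.

By (a), the uncentered score admits no noise constant independent of $s$, and the order $\sqrt s$ of the noise constant in (b) is optimal. We do not claim that the RIP condition in (b) is optimal. The proofs below do not use Proposition~\ref{prop:unc}.

\subsection{Main Results for MSSP}

\begin{theorem}\label{thm:main}
Suppose that
\[
\rho_0\triangleq\sqrt5\Big(\frac1{1-\delta}-\omega\Big)<1,
\]
and put $\tau_0\triangleq5.5\,\sigma/(1-\rho_0)$. Then MSSP with the centered score satisfies, for all $k\ge0$,
\begin{equation}\label{eq:main}
\|\bX-\bX^{(k)}\|\le\max\big\{\rho_0^k\|\bX\|,\ \tau_0\|\bE\|\big\}.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $x=\delta/(1-\delta)$, we have $\rho_0=\sqrt5(1-\omega+x)<1$. Hence $x<\omega$ and $x<1/2$, so that $\omega>0$ and $\delta<1/3$.

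Fix an iteration and a block, and omit the block index. The set $V=\supp(\bX)\cup U$ has at most $3s$ elements. For $J\in\{T,U,K\}$, let $\bZ_J$ be the fit of $\bY$ on $J$. The error on $V$ of a gradient step from $\bZ_J$ is
\begin{align*}
\bD_J&\triangleq\bZ_J+\big(\bA^H(\bY-\bA\bZ_J)\big)^V-\bX\\
&=\big((\bI-\bA^H\bA)(\bZ_J-\bX)+\bA^H\bE\big)^V .
\end{align*}
Since $\bZ_J-\bX$ is supported on $V$, the RIP gives
\begin{equation}\label{eq:D}
\|\bD_J\|\le\delta\|\bZ_J-\bX\|+\sigma\|\bE\| .
\end{equation}
By the normal equations, $\bA^H(\bY-\bA\bZ_J)$ vanishes on $J$. Therefore
\begin{equation}\label{eq:normal}
\bD_J^{J}=\bZ_J-\bX^J,\qquad\bD_T^{T^c}=\bG^V-\bX^{T^c}.
\end{equation}

The selection weights lie in $[\omega,1]$. So Lemma~\ref{lem:exchange} applies to $\bX^{T^c}$, $\bG^V$ and $\Delta$ with $\lambda=1/\omega$, and~\eqref{eq:normal} gives
\begin{equation}\label{eq:select}
\|\bX^{U^c}\|^2\le2\omega^{-2}\|\bD_T\|^2 .
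\end{equation}
The pruning weights lie in $[1,2]$, so $d_l\le2d_j$ for $l\in U\setminus K$ and $j\in K$. By Lemma~\ref{lem:increment} and $2/(1-\delta)\le3$, Lemma~\ref{lem:exchange} applies to $\bX^U$, $\bZ_U$ and $K$ with $\lambda=\sqrt3$, and~\eqref{eq:normal} gives
\begin{equation}\label{eq:prune}
\|\bX^{U\setminus K}\|^2\le4\|\bD_U\|^2 .
\end{equation}
For both $J=U$ and $J=K$, splitting the rows now yields
\begin{align}
\|\bZ_J-\bX\|^2&=\|\bX^{U^c}\|^2+\|\bX^{U\setminus J}\|^2+\|\bZ_J-\bX^J\|^2\nonumber\\
&\le2\omega^{-2}\|\bD_T\|^2+4\|\bD_U\|^2+\|\bD_J\|^2 .\label{eq:split}
\end{align}

From here on, let each matrix stand for its $r$ blocks placed side by side. The bound~\eqref{eq:split} persists by summation, and~\eqref{eq:D} persists by Minkowski's inequality. Let $e=\|\bZ_T-\bX\|$ be the previous error, and put $M=\max\{\|\bZ_U-\bX\|,\|\bZ_K-\bX\|\}$. Then
\begin{equation}\label{eq:key}
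M^2\le\frac2{\omega^2}\big(\delta e+\sigma\|\bE\|\big)^2+5\big(\delta M+\sigma\|\bE\|\big)^2 .
\end{equation}

Let $\mu=\max\{M,\rho_0e,\tau_0\|\bE\|\}$ and $\theta=(1-\sqrt5\,\delta)/5.5$. We have
\[
\delta\le\frac{\omega(1-\delta)}{\sqrt5}\,\rho_0,\qquad\sigma\le\omega\theta\,\tau_0 .
\]
The first inequality is a rearrangement of $(1-\omega)(\omega-x)\ge0$. The second follows from $1-\rho_0\le\omega-\sqrt5\,\delta\le\omega(1-\sqrt5\,\delta)$. Hence~\eqref{eq:key} implies
\[
M^2\le\bigg[2\Big(\frac{1-\delta}{\sqrt5}+\theta\Big)^2+5(\delta+\theta)^2\bigg]\mu^2 .
\]
The bracket is a convex function of $\delta$ alone, and it is below $0.96$ at $\delta=0$ and at $\delta=1/3$. Thus $M<\mu$ unless $\mu=0$. In either case,
\[
\|\bZ_K-\bX\|\le M\le\max\{\rho_0e,\ \tau_0\|\bE\|\},
\]
and~\eqref{eq:main} follows by induction on $k$.
\end{proof}

It remains to compare constants with~\cite{XW}. For $0\le t<1$, let
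\[
g(t)\triangleq\frac{\sqrt{(1+\omega)(1+t)}+\sqrt{1-t}}{1-t}
\]
and $C(t)\triangleq1+(1+t)g(t)^2$. Both functions are increasing, and $g\ge2$. The constants of~\cite{XW} are
\begin{align}
\rho&\triangleq\nu_1\sqrt{C(\delta)/(1-\delta^2)},\label{eq:rho}\\
(1-\rho)\tau&\triangleq\frac{\sqrt{2\sigma^2+2\nu_2^2\sigma^4}+\nu_2}{\sqrt{1-\delta^2}}+\frac{\sigma}{1-2\delta},\label{eq:tau}
\end{align}
where $\nu_2=g(\delta_{2s})$. The number $\nu_1$ appears there both as $1-\omega+\omega\delta$ and as $1-\omega+\delta$. We allow either value.

\begin{corollary}[{\cite[Thm.~2]{XW}, centered score}]\label{cor:XW}
Let $\gamma\in(0,1)$ and $C=C(\gamma)$. Some $\omega\in[0,1]$ satisfies $1+C\omega(2-\omega)>C^2(1-\omega)^2$. For any such $\omega$, if
\begin{equation}\label{eq:hyp}
\delta<\min\bigg\{\gamma,\ \frac{\sqrt{1+C\omega(2-\omega)}-C(1-\omega)}{C+1}\bigg\},
\end{equation}
then $\rho<1$, and MSSP with the centered score satisfies
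\begin{equation}\label{eq:sum}
\|\bX-\bX^{(k)}\|\le\rho^k\|\bX\|+\tau\|\bE\|
\end{equation}
for all $k\ge0$. Moreover, the error is at most $\tau\|\bE\|$, and hence at most $(\tau+1)\|\bE\|$, for $k\ge\lceil\log_\rho(\tau\|\bE\|/\|\bX\|)\rceil$ whenever this logarithm is defined.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:XW}]
For existence, take $\omega=1$. The other claims follow from~\eqref{eq:main} once we show that $\rho_0\le\rho<1$ and $\tau_0\le\tau$.

The fraction in~\eqref{eq:hyp} is the positive root of $t^2+C(1-\omega+t)^2=1$, whose left side increases for $t\ge0$. As $C(\delta)\le C$, we get $\delta^2+C(\delta)\nu_1^2<1$, that is, $\rho<1$.

With $\kappa=(1+\delta)/(1-\delta)\ge1$, we have
\[
C(\delta)\ge1+\kappa(1+\sqrt\kappa)^2\ge1+3\kappa+\kappa^2\ge5\kappa .
\]
Since $\nu_1\ge1-\omega(1-\delta)$, this gives $\rho\ge\sqrt5\,\nu_1/(1-\delta)\ge\rho_0$. In particular, $\delta<1/3$. Finally, $\nu_2\ge2$ and $1\le\sigma\le\sqrt2$ give
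\[
(1-\rho)\tau\ge(\sqrt{10}+\sqrt2+1)\sigma>5.5\,\sigma ,
\]
so $\tau\ge\tau_0$.
\end{proof}

\begin{remark}
The maximum in~\eqref{eq:main} is what delivers the last claim of Corollary~\ref{cor:XW}; the sum~\eqref{eq:sum} alone gives only $2\tau\|\bE\|$. The hypothesis of Theorem~\ref{thm:main} is also weaker. At $\omega=1$ it reads $\delta<1/(1+\sqrt5)\approx0.309$, whereas~\eqref{eq:hyp} forces $\delta<0.26$. For ordinary subspace pursuit, which has no weights and prunes by magnitude, the larger range $\delta<0.4859$ is known~\cite{SXL}.
\end{remark}

\begin{remark}
Corollary~\ref{cor:XW} is false for the uncentered score. Take $\omega=0.9$, $\gamma=0.1$ and $s=900$ in Proposition~\ref{prop:unc}(a). Then~\eqref{eq:hyp} holds, with $\rho<0.26$, $\tau<9.5$ and $\|\bE\|<2.6$. For every $k\ge2$, the right side of~\eqref{eq:sum} is below $27$, while the left side is at least $30$.
\end{remark}

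\section{Conclusion}
The rate theorem for DAWC follows from the periodic pattern of the gaps between its windows. The recovery theorem for MSSP follows from the single inequality~\eqref{eq:key}, provided that the pruning weights multiply the increments of the residual. If they multiply the residuals themselves, the noise can be amplified by a factor of order $\sqrt s$. Subtracting $\|\bP_U^\perp\bY_i\|^2$ before weighting removes this loss.

\appendices

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
\begin{proof}
List the starting points $t$ in~\eqref{eq:windows} in increasing order. Any $n$ consecutive gaps between them consist of $n-1$ gaps $f_c$ and one gap $f_p-(n-1)f_c=f_s$, and they sum to $f_p$. Hence any $h+1$ consecutive gaps sum to at least $f_s+\min\{hf_c,f_p\}$.

Write $B=qf_p+b$ with $q$ an integer and $0\le b<f_p$, and take $h=\lceil b/f_c\rceil$. Then any $c(B)=nq+h+1$ consecutive gaps sum to at least $qf_p+f_s+b=B+f_s$. So a half-open interval of length $B+f_s$ contains at most $c(B)$ starting points.

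The window $[t,t+f_s]$ meets a subband $[u,u+B)$ exactly when $t$ lies in $[u-f_s,u+B)$, which is such an interval. Every nonzero row of $\bX$ comes from a window that meets a subband. Thus $|\supp(\bX)|\le\sum_jc(B_j)$, which gives~\eqref{eq:rate}.
\end{proof}

\section{Proof of Lemma~\ref{lem:exchange}}\label{app:exchange}
\begin{proof}
Let $F=\supp(\bW)\setminus K$ and $F'=K\setminus\supp(\bW)$. Since $|F|\le|F'|$, we have $\|\bG^F\|\le\lambda\|\bG^{F'}\|$. As $\bW$ vanishes on $F'$,
\[
\|\bW^{K^c}\|=\|\bW^F\|\le\|(\bG-\bW)^F\|+\lambda\|(\bG-\bW)^{F'}\| .
\]
The sets $F$ and $F'$ are disjoint, so the Cauchy--Schwarz inequality gives the claim.
\end{proof}

\section{Proof of Lemma~\ref{lem:increment}}\label{app:increment}
\begin{proof}
For $\bW$ supported on $U$, orthogonality gives $\|\bY-\bA\bW\|^2=\|\bP_U^\perp\bY\|^2+\|\bA(\bZ-\bW)\|^2$. Therefore
\[
d_j=\min_{\supp(\bW)\subseteq U\setminus\{j\}}\|\bA(\bZ-\bW)\|^2 .
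\]
The $j$-th row of $\bZ-\bW$ is always $\bZ_{j,:}$, so the RIP gives the lower bound. The choice $\bW=\bZ^{U\setminus\{j\}}$ gives the upper bound, because $\bA$ has unit columns.
\end{proof}

\section{Proof of Proposition~\ref{prop:unc}}\label{app:unc}
\begin{proof}
(a) Let $\bA=\bI_{3s}$, and split the indices into sets $J_1,J_2,J_3$ of size $s$. Put $\eta=(\omega s)^{-1/2}<1/2$, and take two blocks of one column each:
\begin{align*}
\bX_1&=\one_{J_1},&\bE_1&=2\eta\one_{J_2}+\eta\one_{J_3},\\
\bX_2&=\mathbf 0,&\bE_2&=\eta\one_{J_2}.
\end{align*}
Then $\|\bE\|^2=6s\eta^2=6/\omega$. The first iteration gives the supports $J_1$ and $J_2$. The second block keeps $J_2$ forever, since its scores are positive exactly on $J_2$. So $\Lambda=J_2$ for the first block whenever $k\ge2$.

If the support of the first block is $J_1$, its residual is $2\eta\one_{J_2}+\eta\one_{J_3}$, and it selects $J_2$. If its support is $J_2$, its residual is $\one_{J_1}+\eta\one_{J_3}$, and it selects $J_1$. In both cases $U=J_1\cup J_2$ and $\|\bP_U^\perp\bY_1\|^2=1/\omega$. The score~\eqref{eq:unc} equals $1+1/\omega$ on $J_1$, while on $J_2$ it equals
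\[
(1+\omega)(4\eta^2+1/\omega)>1+1/\omega .
\]
Thus the support is $J_2$ for every $k\ge2$, and all of $\bX_1$ is missed.

(b) We follow the proof of Theorem~\ref{thm:main}; up to~\eqref{eq:key}, only~\eqref{eq:prune} uses the score. For one block, let $R=\|\bP_U^\perp\bY\|$. For $l\in U\setminus K$ and $j\in K$, we now have $d_l\le2d_j+R^2$. By Lemma~\ref{lem:increment},
\[
\|(\bZ_U)_{l,:}\|^2\le3\|(\bZ_U)_{j,:}\|^2+\tfrac32R^2 .
\]
In Appendix~\ref{app:exchange}, this adds $\sqrt{3s/2}\,R$ to the bound on $\|\bG^F\|$. Hence~\eqref{eq:prune} is replaced by
\[
\|\bX^{U\setminus K}\|^2\le8\|\bD_U\|^2+3sR^2 .
\]
Also $R\le\|\bY-\bA\bX^U\|\le\sigma\|\bX^{U^c}\|+\|\bE\|$. With~\eqref{eq:select} and $\sigma^2\le31/30$, this gives $R^2\le5\omega^{-2}\|\bD_T\|^2+2\|\bE\|^2$. Thus~\eqref{eq:key} holds with $25s$ and $9$ in place of the coefficients $2$ and $5$, and
\[
M\le\frac{5\sqrt s}{\omega}\big(\delta e+\sigma\|\bE\|\big)+3\big(\delta M+\sigma\|\bE\|\big).
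\]
For $\mu=\max\{M,\,e/2,\,20\sqrt s\|\bE\|/\omega\}$, the right side is at most $(\frac13+\frac\sigma4+\frac1{10}+\frac{3\sigma}{20})\mu\le0.9\mu$. So $M\le\max\{e/2,\,20\sqrt s\|\bE\|/\omega\}$, and induction on $k$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{VB}
R.~Venkataramani and Y.~Bresler, ``Perfect reconstruction formulas and bounds on aliasing error in sub-Nyquist nonuniform sampling of multiband signals,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~6, pp.~2173--2183, 2000.

\bibitem{ME10}
M.~Mishali and Y.~C. Eldar, ``From theory to practice: Sub-Nyquist sampling of sparse wideband analog signals,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~4, no.~2, pp.~375--391, 2010.

\bibitem{ME09}
M.~Mishali and Y.~C. Eldar, ``Blind multiband signal reconstruction: Compressed sensing for analog signals,'' \emph{IEEE Trans. Signal Process.}, vol.~57, no.~3, pp.~993--1009, 2009.

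\bibitem{XW}
D.~Xiao and J.~Wang, ``Sub-Nyquist sampling for reaching theoretical minimal sampling rate boundary,'' arXiv:2604.24434, 2026.

\bibitem{CT}
E.~J. Cand\`es and T.~Tao, ``Decoding by linear programming,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~12, pp.~4203--4215, 2005.

\bibitem{DM}
W.~Dai and O.~Milenkovic, ``Subspace pursuit for compressive sensing signal reconstruction,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~5, pp.~2230--2249, 2009.

\bibitem{F11}
S.~Foucart, ``Hard thresholding pursuit: An algorithm for compressive sensing,'' \emph{SIAM J. Numer. Anal.}, vol.~49, no.~6, pp.~2543--2563, 2011.

\bibitem{F11b}
S.~Foucart, ``Recovering jointly sparse vectors via hard thresholding pursuit,'' in \emph{Proc. SampTA}, 2011.

\bibitem{SXL}
C.-B. Song, S.-T. Xia, and X.-J. Liu, ``Improved analyses for SP and CoSaMP algorithms in terms of restricted isometry constants,'' arXiv:1309.6073, 2013.

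\bibitem{CB}
C.~Couvreur and Y.~Bresler, ``On the optimality of the backward greedy algorithm for the subset selection problem,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~21, no.~3, pp.~797--808, 2000.

\bibitem{ZZX}
Z.~Zhu, Y.~Zhang, and Y.~Xia, ``Best subset selection: Optimal pursuit for feature selection and elimination,'' in \emph{Proc. ICML}, 2025, arXiv:2501.16815.

\bibitem{ZL}
Y.-B. Zhao and Z.-Q. Luo, ``Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms,'' arXiv:2007.01451, 2020.

\bibitem{Tem}
V.~N. Temlyakov, ``Weak greedy algorithms,'' \emph{Adv. Comput. Math.}, vol.~12, pp.~213--227, 2000.

\end{thebibliography}

\end{document}
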